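# Consistent k-Clustering for Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In consistent $k$-clustering, points arrive online, and an algorithm must keep an approximately optimal set of $k$ centers while changing it as little as possible. Lattanzi and Vassilvitskii achieved a constant ratio with $O(k^2\log^4 n)$ changes for $\ell_p$ objectives with constant $p$, and later work reduced this to $k\,\mathrm{polylog}\,n$. We remove the restriction on the objective. For every symmetric norm of the vector of distances, we give a deterministic algorithm with $O(k\log^2 n)$ changes whose approximation ratio is an absolute constant. This covers all $p\in[1,\infty]$, the $\ell$-centrum objective and ordered $k$-median. The second logarithm is essentially necessary: for $\ell$-centrum and polynomially large $k$, deterministic algorithms need $\Omega(k\log^2 n/\log\log n)$ changes. Both bounds extend to larger ratios $\alpha$, and they meet at $\Theta(k\log^2 n/\log^2\alpha)$ when $\log n\le\alpha\le\sqrt k$.

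## 1. Introduction

An online clustering algorithm that can never revise its $k$ centers has unbounded competitive ratio. One that reclusters after every arrival is accurate, but forces everything that depends on the clustering to be recomputed. Lattanzi & Vassilvitskii (2017) proposed to study the ground between these extremes. They require a good solution at all times and minimize its *consistency*, the total number of center changes.

Their main result (Theorem 5.6 there) concerns the sum of $p$-th powers of distances, for constant $p$ and aspect ratio polynomial in $n$. It gives a randomized constant-approximate algorithm with $O(k^2\log^4 n)$ changes. Subsequent papers improved the number of changes and the ratio for the same family of objectives.

### 1.1. Beyond Sums of Powers

Many clustering objectives are not sums over the points. The $\ell$-CENTRUM objective adds only the $\ell$ largest distances to the centers. ORDERED $k$-MEDIAN sorts the distances and weights them by rank. Both are *symmetric norms* of the vector of distances, as are $k$-MEDIAN, $k$-CENTER, and all sums and maxima of such objectives. Offline, every symmetric norm admits a constant approximation (Chakrabarty & Swamy, 2019).

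The known methods for consistent clustering do not carry over directly. They compress the stream by comparing the cost of a point with the price of a center, and they find replacement centers by rounding a linear program or by local search on a sum. Under a general norm a point has no cost of its own, since its effect depends on the ranks of all the other distances.

### 1.2. Our Contributions

As in the original work, we state bounds for aspect ratio polynomial in $n$.

- **An algorithm for all symmetric norms** (Section 5). We give a deterministic algorithm with $O(k\log^2 n)$ changes and a constant ratio that does not depend on the norm. For the $\ell_p$ norm it improves the $O(k^2\log^4 n)$ bound, removes the randomness, and allows $p$ to grow with $n$.
- **A lower bound above $k\log n$** (Section 3.1). For $\ell$-CENTRUM, every deterministic constant-approximate algorithm needs $\Omega(k\log n\cdot\log k/\log\log k)$ changes, for all sufficiently large $k\le n^{1/3}$. For $k=n^{1/3}$ our upper bound is thus optimal up to a factor $O(\log\log n)$. The previous lower bound at constant ratio was $\Omega(k\log n)$.
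- **The trade-off** (Section 6). Ratio $\alpha$ can be achieved with $O(k\log^2 n/\log^2\alpha)$ changes. For polynomially large $k$ and $\log n\le\alpha\le\sqrt k$, no deterministic algorithm improves on this for all norms by more than a constant factor.

To our knowledge, no consistency bound near-linear in $k$ was known for $\ell$-CENTRUM, for ORDERED $k$-MEDIAN, or for general symmetric norms.

### 1.3. Related Work

Two lines of work are relevant. The first is consistent clustering. The closest paper is by Fichtenberger et al. (2021), who gave a randomized algorithm with $k\,\mathrm{polylog}\,n$ changes for $k$-MEDIAN and noted that it extends to constant $p$. We take three ideas from them: epochs that begin by freeing centers, well-separated pairs, and centers that are robust to changes at the edge of their cluster.

Chan et al. (2025) obtained ratio $(1+\epsilon)\rho^2$ with $k\,\mathrm{polylog}\,n$ changes for sums of powers, given an offline $\rho$-approximation. Guo et al. (2021) handled $k$-MEDIAN with outliers using $O(k^2\log^2 n)$ changes. For $k$-CENTER, the doubling algorithm of Charikar et al. (2004) makes $O(k\log n)$ changes. Fully dynamic algorithms (Bhattacharya et al., 2025; Forster & Skarlatos, 2025; Fan, 2026) bound the changes per update, which does not give a total sublinear in $n$.

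The second line is offline clustering under general norms. Byrka et al. (2018) gave a constant approximation for ORDERED $k$-MEDIAN, and Chakrabarty & Swamy (2019) gave one for all symmetric norms. Solutions or summaries that serve many norms at once appear in Kumar & Kleinberg (2006) and Braverman et al. (2019). Our sketch controls the number of points beyond each radius. In this respect it resembles the offline successive sampling of Mettu & Plaxton (2004).

## 2. Preliminaries

Points $x_1,\dots,x_n$ of a metric space arrive in order, and $X_t=\{x_1,\dots,x_t\}$. Distances between different points lie in $[1,\Delta]$, where the bound $\Delta$ is known. We write $\mathrm{Ball}(x,r)$ for the closed ball. Logarithms have base 2 unless indicated.

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors. We fix one, and for nonempty $S\subseteq X_n$ define
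$$\mathsf{cost}_t(S)=\big\|\big(d(x_1,S),\dots,d(x_t,S),0,\dots,0\big)\big\|.$$
This is nondecreasing in $t$. Let $\mathsf{opt}^j_t$ be its minimum over $S\subseteq X_t$ with $|S|\le j$, and let $\mathsf{opt}_t=\mathsf{opt}^k_t$. Ratio $\alpha$ for the $\ell_p$ norm means ratio $\alpha^p$ for the sum of $p$-th powers, which is the form of the guarantee of Lattanzi and Vassilvitskii.

Moving a center to its nearest point in a set $Z$ at most doubles its distance to each point of $Z$. Therefore
$$\mathsf{opt}^j_t\le 2\,\mathsf{cost}_t(W)\quad\text{for every } W\subseteq X_n \text{ with } 1\le|W|\le j. \tag{1}$$
In particular $\mathsf{opt}_a\le2\,\mathsf{opt}_b$ for $a\le b$.

We assume that we can evaluate the norm. We also use an offline algorithm $\mathcal A$, where $\mathcal A(X_t,j)$ returns at most $j$ points of $X_t$ with cost at most $\rho\cdot\mathsf{opt}^j_t$. Exhaustive search has $\rho=1$. Chakrabarty & Swamy (2019) give a polynomial-time $\mathcal A$ with an absolute constant $\rho$ for every symmetric norm, given an oracle for linear optimization over its unit ball.

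We need two standard facts. For $c\in\mathbb R^n_{\ge0}$, let $\mathrm{tail}(c,\tau)$ be the number of entries larger than $\tau$.

**Lemma 2.1.** *Let $c,c',c''\in\mathbb R^n_{\ge0}$.*

*(i) Partition the coordinates into blocks and replace each entry of $c$ by the average of its block. The norm does not increase.*

*(ii) If $q',q''$ are positive integers and $\mathrm{tail}(c,\tau)\le q'\,\mathrm{tail}(c',\tau)+q''\,\mathrm{tail}(c'',\tau)$ for all $\tau>0$, then $\|c\|\le q'\|c'\|+q''\|c''\|$.*

*Proof.* In (i) the new vector is an average of permutations of $c$.

For (ii), concatenate $q'$ copies of $c'$ and $q''$ copies of $c''$, and let $e$ list the $n$ largest entries in decreasing order. By hypothesis, $e$ dominates the decreasing rearrangement of $c$ entry by entry. Moreover, $e$ is a sum of $q'$ vectors obtained from $c'$ and $q''$ vectors obtained from $c''$ by permuting and zeroing entries. The triangle inequality gives the bound. □

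## 3. Consistency

We use the definition of Lattanzi & Vassilvitskii (2017), with the norm as the objective.

**Definition 3.1.** *A sequence of center sets $S_t\subseteq X_t$ with $|S_t|\le k$ is $(\alpha,\beta)$-consistent if $\mathsf{cost}_t(S_t)\le\alpha\cdot\mathsf{opt}_t$ for all $t$, and $\sum_{t=1}^n|S_t\setminus S_{t-1}|\le\beta$, where $S_0=\emptyset$.*

### 3.1. A lower bound

We first show that $O(k\log n)$ changes do not suffice. As in the classical lower bound for paging (Sleator & Tarjan, 1985), the adversary requests locations that the algorithm has left out. It plays this game about $\log k/\log\log k$ times on the same locations, with increasing weights, while the optimum stays small. A similar balance of parameters appears in online facility location (Fotakis, 2008).

The $\ell$-CENTRUM objective counts only $\ell$ points. A constant-factor increase in scale therefore makes all the accumulated weight negligible, and the adversary can start again.

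**Theorem 3.2.** *Let $\alpha\ge2$ and $k\ge2$, and put*
$$\lambda=\lceil4\alpha\log k\rceil,\qquad h=\lfloor\log_\lambda k\rfloor,\qquad G=\lfloor\log_{4\alpha}\Delta\rfloor,\qquad \ell=\lambda^h.$$
*If $n\ge1+2k^2G$, then every deterministic online $\alpha$-approximate algorithm for $\ell$-CENTRUM makes at least $khG/2$ changes on some stream of $n$ points with distances in $[1,\Delta]$.*

*Proof.* We may assume $h,G\ge1$. The points are grouped into *sites*, and each site belongs to one of the rounds $0,\dots,G$. Round 0 has one site, consisting of $x_1$. Let $r_g=(4\alpha)^g$. Two points of the same site are at distance 1. Points of different sites, from rounds $g$ and $g'$, are at distance $r_{\max(g,g')}$. This is an ultrametric with distances in $[1,\Delta]$. Call a site *vacant* if it contains no center of the algorithm.

Let $j_i=2\lambda^{h-i}$ for $1\le i\le h$, so that $2\le j_i\le k$, and let $j_{h+1}=0$. Round $g\ge1$ opens $k-1+j_1$ *active* sites with one point each, and then runs stages $i=1,\dots,h$.

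Stage $i$ begins with $k-1+j_i$ active sites of $\lambda^{i-1}$ points each. The adversary repeats the following step $k-1+j_{i+1}$ times: it picks a vacant active site not yet raised in this stage, and *raises* it to $\lambda^i$ points. At the end of the stage, the sites that were not raised become inactive.

We show that a suitable site always exists. Consider a moment in stage $i$ just before or just after a step. Take as centers $x_1$ and one point from each of $k-1$ active sites, preferring raised ones. For each $i'\le i+1$, this leaves uncovered at most $j_{i'}$ sites of round $g$ with $\lambda^{i'-1}$ points, and it covers all other sites of round $g$. The uncovered sites hold at most
$$\sum_{i'=1}^h j_{i'}\lambda^{i'-1}=\frac{2h\ell}{\lambda}\le\frac{\ell}{2\alpha}$$
points. All other points are within $r_{g-1}$ of a center. Hence the optimum is at most $\ell r_g/(2\alpha)+\ell r_{g-1}<\ell r_g/\alpha$, and the algorithm pays less than $\ell r_g$.

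Every point in a vacant site of round $g$ is at distance $r_g$ from the algorithm's centers. So fewer than $\ell/\lambda^i=j_i/2$ of the sites raised in this stage are vacant. At least $j_i-1\ge j_i/2$ active sites are vacant, so one of them has not been raised.

At the end of the stage at least $k-1$ sites have been raised, and at most $j_i/2-1$ of them are vacant. Each was vacant when it was picked. The algorithm therefore opened at least $k-j_i/2\ge k/2$ centers in the stage, and there are $hG$ stages. Each round uses at most $2k\lambda^h\le2k^2$ points. We add any remaining points to the last site. □

## 4. Warm up: One Center

A *medoid* of a finite set $Z$ is a point $z\in Z$ minimizing $\sum_{x\in Z}d(x,z)$.

**Lemma 4.1.** *If $z$ is a medoid of $Z$, then every point $v$ satisfies $|Z|\,d(z,v)\le3\sum_{x\in Z}d(x,v)$.*

*Proof.* Comparing $z$ with the point of $Z$ nearest to $v$ gives $\sum_{x\in Z} d(x,z)\le2\sum_{x\in Z} d(x,v)$. Now sum $d(z,v)\le d(x,z)+d(x,v)$ over $x\in Z$. □

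For $k=1$, recompute a medoid $z$ of $X_t$ whenever $t$ is a power of two. At any time, $z$ is a medoid of at least half of the points. So for every $v$, the distance $d(z,v)$ is at most six times the average distance of the points to $v$. Since $d(x,z)\le d(x,v)+d(v,z)$, Lemma 2.1(i) shows that this rule is $(7,1+\log n)$-consistent for every symmetric norm. We will use the same argument inside each isolated cluster.

## 5. Main Algorithm

We now treat general $k$. The algorithm has an integer parameter $B\ge2$ that trades approximation for consistency. Taking $B=2$ gives a constant ratio.

### 5.1. Main ideas

The first ingredient is a sketch that *marks* $O(k\log n\log\Delta)$ of the arriving points. Any solution that is good at some time stays good if the points marked afterwards are added to it. The sketch never consults the norm. It bounds the number of points beyond each radius, and Lemma 2.1(ii) turns this into a bound for all norms.

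Adding marked points requires spare centers. Following Fichtenberger et al. (2021), we work in epochs. At the start of an epoch we find the largest number $J$ of centers that we can spare at a bounded increase in cost. The epoch lasts for $J+1$ marks, so it can pay for $O(J)$ changes.

Finally, if $J+1$ centers cannot be spared, then any two good solutions agree up to small displacements on all but $O(J)$ centers. We prove this by an inequality that holds point by point, and hence for every norm. We represent each stable center by a local medoid, which needs replacing only when the number of points near it has grown by a factor $B$.

### 5.2. The marking sketch

We run one copy of Algorithm 1 for each radius $r=B^j/8$ with $0\le j\le\lfloor\log_B(2\Delta)\rfloor$. A point is *marked* if some copy marks it when it arrives.

Each copy gives every point a *level*, and places *anchors* at some of the points. An anchor has its own level $i\ge1$ and owns a *batch* of $B^{i-1}$ points within distance $r$ of it. A point is *free* until it is put in a batch, so batches are disjoint.

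> **Algorithm 1** Sketch at radius $r$, on the arrival of $x_t$
>
> 1. If some anchor is within $2r$ of $x_t$, attach $x_t$ to such an anchor of highest level, and let $i$ be that level. Otherwise let $i=0$. The level of $x_t$ is $i$.
> 2. If $i\ge1$ and the number of points attached to that anchor is now a multiple of $B^i$, then $x_t$ *triggers*.
> 3. If $\mathrm{Ball}(x_t,r)$ contains at least $B^i$ free level-$i$ points of $X_t$, place an anchor of level $i+1$ at $x_t$, with $B^i$ of these points as its batch. In this case too, $x_t$ *triggers*.
> 4. Mark $x_t$ if it triggers and $X_t$ contains at most $2kB^i$ points of level $i$.

**Lemma 5.1.** *The number of marked points is at most $M=4k(2+\log_Bn)(2+\log_B\Delta)$.*

*Proof.* Fix a radius and a level $i$. Among the first $2kB^i$ points of level $i$, at most $2k$ trigger in step 2. At most $2k$ trigger in step 3, because each such trigger uses up $B^i$ free points of that level. A point of level $i\ge1$ requires a batch of size $B^{i-1}\le n$, so there are at most $2+\log_Bn$ levels. There are at most $2+\log_B\Delta$ radii. □

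**Lemma 5.2.** *In the copy with radius $r$, a set of diameter at most $r$ contains at most $B^i$ points of level $i$.*

*Proof.* Let $m=B^i$, and suppose the set contains level-$i$ points $y_1,\dots,y_{m+1}$, listed in order of arrival. If $y_1,\dots,y_m$ are all free when $y_m$ arrives, step 3 places an anchor of level $i+1$ at $y_m$. Otherwise one of them already lies in the batch of an anchor of level $i+1$, and so is within $r$ of that anchor. In both cases $y_{m+1}$ finds an anchor of level $i+1$ within $2r$ when it arrives. Its level then exceeds $i$, a contradiction. □

**Lemma 5.3.** *Let $1\le a\le b\le n$, and let $A$ be the set of marked points among $x_{a+1},\dots,x_b$. For every symmetric norm and every nonempty $S\subseteq X_a$,*
$$\mathsf{cost}_b(S\cup A)\le6B^2\,\mathsf{cost}_a(S)+20B^2\,\mathsf{opt}_b.$$

*Proof.* Let $S^*$ be optimal at time $b$, and write $N_t(W,\tau)=|\{x\in X_t:d(x,W)>\tau\}|$. We first prove that, for each radius $r$ of the sketch,
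$$N_b(S\cup A,4r)\le(B+1)\,N_a(S,r)+(2B+1)\,N_b(S^*,r/2). \tag{2}$$

Let $q=N_b(S^*,r/2)$. Apart from these $q$ points, $X_b$ is covered by $k$ sets of diameter at most $r$. By Lemma 5.2, those sets together contain at most $kB^i$ points of level $i$.

Say that level $i$ *overflows* if $X_b$ has more than $2kB^i$ points of that level. This implies $q>kB^i$. If some level overflows, let $i^*$ be the highest such level, and call the points of level at most $i^*+1$ *low*. Otherwise no point is low. In the first case the number of low points in $X_b$ is at most
$$q+k\sum_{i\le i^*+1}B^i\le q+2kB^{i^*+1}\le(2B+1)q.$$
The points of $X_a$ contribute at most $N_a(S,r)$ to the left side of (2). It remains to count the set $F$ of points $x\in X_b\setminus X_a$ that are not low and satisfy $d(x,S\cup A)>4r$.

Let $x\in F$ have level $i$. Neither level $i$ nor level $i-1$ overflows, so every point of these levels that triggers by time $b$ is marked. Points of level 0 always trigger, and $x\notin A$, so $i\ge1$. Let $y$ be the anchor to which $x$ is attached. It has three properties.

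- It was placed by time $a$. Otherwise the level-$(i-1)$ point at which it was placed would belong to $A$, and that point is within $2r$ of $x$.
- Fewer than $B^i$ points were attached to it during $(a,b]$. Otherwise one of them would trigger in step 2 and belong to $A$, and all of them are within $4r$ of $x$.
- Its batch consists of $B^{i-1}$ points of $X_a$ within $3r$ of $x$. These points are farther than $r$ from $S$.

Charge the points of $F$ attached to $y$ evenly to the batch of $y$. Each batch point receives at most $B$, and batches are disjoint. Thus $|F|\le B\,N_a(S,r)$, which proves (2).

For $1/2\le\tau<\Delta$, choose a radius of the sketch with $4r\le\tau<4Br$. Then (2) gives
$$N_b(S\cup A,\tau)\le(B+1)\,N_a\!\left(S,\frac{\tau}{4B}\right)+(2B+1)\,N_b\!\left(S^*,\frac{\tau}{8B}\right).$$
For $\tau\ge\Delta$ the left side is zero. For $0<\tau<1/2$ the left side is the same as at $\tau=1/2$, and the right side is no smaller. So the inequality holds for all $\tau>0$, and Lemma 2.1(ii) gives
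$$\mathsf{cost}_b(S\cup A)\le4B(B+1)\,\mathsf{cost}_a(S)+8B(2B+1)\,\mathsf{opt}_b.$$
The lemma follows because $B\ge2$. □

### 5.3. From the sketch to k centers

For a set $U$ of $k$ points and $u\in U$, let $\mathrm{sep}_U(u)=d(u,U\setminus\{u\})$. If $k=1$, let $\mathrm{sep}_U(u)=4000\Delta$. Put $\eta=1/4000$.

Given $k$-sets $U$ and $V$, call $u\in U$ and $v\in V$ *twins* if
$$d(u,v)\le\eta\min\{\mathrm{sep}_U(u),\mathrm{sep}_V(v)\}\qquad\text{and}\qquad\frac13\le\frac{\mathrm{sep}_U(u)}{\mathrm{sep}_V(v)}\le3.$$
Each center has at most one twin, namely its nearest center in the other set.

The next lemma is a pointwise form of the lemma on well-separated pairs of Fichtenberger et al. (2021). Its proof two-colors a nearest-neighbor forest, a device from Charikar et al. (2002).

**Lemma 5.4.** *Let $U,V\subseteq X_n$ have size $k$, and let $m\ge0$ be an integer. Either there are at least $k-8m$ pairs of twins, or there is a nonempty $W\subseteq X_n$ with $|W|\le k-m-1$ such that*
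$$d(x,W)\le4001\big(d(x,U)+d(x,V)\big)\quad\text{for all }x\in X_n.$$

*Proof.* For $k=1$ the two centers are twins, so let $k\ge2$. Call $u\in U$ *loose* if $d(u,V)>\eta\,\mathrm{sep}_U(u)$, and define loose centers of $V$ symmetrically.

Suppose $U$ has more than $2m$ loose centers. Join each center of $U$ to its nearest neighbor in $U$, breaking ties by a fixed order on pairs. The resulting graph is a forest. In a proper two-coloring, some color contains at least $m+1$ loose centers. Delete these to obtain $W$. The nearest neighbor of each deleted center survives. If the center $u\in U$ nearest to $x$ was deleted, then
$$d(x,W)\le d(x,u)+\mathrm{sep}_U(u)\le d(x,U)+4000\,d(u,V).$$
Since $d(u,V)\le d(x,U)+d(x,V)$, the second alternative holds. The same argument applies to $V$.

Now suppose each set has at most $2m$ loose centers. Call $u\in U$ *clean* if it is not loose and the open ball of radius $\mathrm{sep}_U(u)/2$ around it contains exactly one point of $V$. Define clean centers of $V$ symmetrically. The open balls around the centers of $U$ are disjoint, and at least $k-2m$ of them meet $V$. So at most $2m$ of them contain two or more points of $V$, and at least $k-4m$ centers of $U$ are clean. The same holds for $V$.

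Map each clean $u$ to the point $v\in V$ in its ball. This map is injective, so $v$ is also clean in at least $k-8m$ of the pairs. In such a pair, $u$ and $v$ are each other's nearest centers. Neither is loose, which gives the first condition for twins. All other points of $V$ lie outside the ball of $u$, so $\mathrm{sep}_V(v)\ge(1/2-\eta)\,\mathrm{sep}_U(u)\ge\mathrm{sep}_U(u)/3$. Symmetrically, $\mathrm{sep}_U(u)\ge\mathrm{sep}_V(v)/3$. □

Twins are close, but moving from one to the other still counts as a change. We therefore output representatives in place of the centers themselves.

Let $V\subseteq X_a$ be a $k$-set used at time $a$. Partition $X_a$ into clusters $P_v$, $v\in V$, by nearest center, and let $\mu_v$ be the average of $d(x,v)$ over $P_v$. A point $u$ is *fit* for $v$ if
$$d(u,v)\le\min\{3B\mu_v,\ \mathrm{sep}_V(v)/20\}.$$
The *local medoid* of $v$ is a medoid of $Z_v=X_a\cap\mathrm{Ball}(v,\mathrm{sep}_V(v)/300)$. Note that $v\in Z_v\subseteq P_v$.

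**Lemma 5.5.** *The local medoid of $v$ is fit for $v$. If $R$ consists of one fit point for each $v\in V$, then $|R|=k$ and $\mathsf{cost}_a(R)\le(1+3B)\,\mathsf{cost}_a(V)$.*

*Proof.* The local medoid $z$ satisfies $d(z,v)\le\mathrm{sep}_V(v)/300$, so $d(z,v)\le d(x,v)$ for all $x\in P_v\setminus Z_v$. Together with Lemma 4.1 for $Z_v$, this gives $d(z,v)\le3\mu_v$.

Fit points of different centers lie in disjoint balls, so $|R|=k$. For $x\in P_v$ we have $d(x,R)\le d(x,v)+3B\mu_v$. The cost bound now follows from Lemma 2.1(i), with the clusters as blocks. □

**Lemma 5.6.** *Let $V$ and $V'$ be $k$-sets used at times $a<b$. Let $U$ be a $k$-set in which $u$ is a twin of both $v\in V$ and $v'\in V'$. Put $Y_t=X_t\cap\mathrm{Ball}(u,\mathrm{sep}_U(u)/10)$.*

*(i) A point that is fit for some $w\in V\setminus\{v\}$ is not fit for $v'$.*

*(ii) The set $Y_a$ is nonempty. If $|Y_b|\le B|Y_a|$, then the local medoid of $v$ is fit for $v'$.*

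*Proof.* Let $s=\mathrm{sep}_U(u)$. Both $\mathrm{sep}_V(v)$ and $\mathrm{sep}_{V'}(v')$ lie in $[s/3,3s]$, and $d(v,v')\le s/2000$.

(i) A point fit for $w$ is within $d(w,v)/20$ of $w$. Its distance to $v'$ is therefore at least
$$\frac{19}{20}\cdot\frac s3-\frac{s}{2000}>\frac{3s}{20}\ge\frac{\mathrm{sep}_{V'}(v')}{20}.$$

(ii) Let $\sigma=\mathrm{sep}_V(v)/300\in[s/900,s/100]$, and let $z$ be the local medoid of $v$. Then $d(v,v')\le\sigma/2$, so
$$d(z,v')\le3\sigma/2\le s/60\le\mathrm{sep}_{V'}(v')/20.$$
We have $\mathrm{Ball}(v,\sigma)\subseteq\mathrm{Ball}(u,s/10)$, so $v\in Z_v\subseteq Y_a$. Every point of $Y_b$ is within $s/10+\eta s<\mathrm{sep}_{V'}(v')/2$ of $v'$, so $Y_b\subseteq P_{v'}$.

Each point $x$ of $Y_a\setminus Z_v$ or of $P_{v'}\setminus Y_b$ lies outside $\mathrm{Ball}(v,\sigma)$. It therefore satisfies $d(x,v')\ge\sigma/2\ge d(z,v')/3$. By Lemma 4.1, the points of $Z_v$ satisfy $d(x,v')\ge d(z,v')/3$ on average. Thus
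$$|P_{v'}|\,\mu_{v'}\ge\big(|Y_a|+|P_{v'}\setminus Y_b|\big)\frac{d(z,v')}3\ge\frac{|P_{v'}|}{B}\cdot\frac{d(z,v')}3,$$
which gives $d(z,v')\le3B\mu_{v'}$. □

### 5.4. The algorithm

The sketch runs on the whole stream. For $t\le k$ we output $X_t$, and the first epoch starts at time $k+1$. Let $\Lambda=25000\rho^2B$.

> **Algorithm 2** An epoch starting at time $a$
>
> 1. Let $V=\mathcal A(X_a,k)$, padded to exactly $k$ points of $X_a$, and let $\nu=\mathsf{cost}_a(V)$.
> 2. Choose a representative for each $v\in V$. If one of the $k$ representatives of the previous epoch is fit for $v$, reuse it. Otherwise take the local medoid of $v$, and call this representative *fresh*. Let $R$ be the set of representatives.
> 3. Let $W_0=V$, and $W_j=\mathcal A(X_a,k-j)$ for $1\le j<k$. Let $J$ be the largest $j$ with $\mathsf{cost}_a(W_j)\le\Lambda\nu$.
> 4. For each point of $W_J$, take its nearest point in $R$. Extend these points to a set $R'\subseteq R$ of size exactly $k-J$, and output $R'$.
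> 5. Add each of the next $J$ marked points to the output when it arrives. When one more marked point arrives, start a new epoch at that time.

**Theorem 5.7.** *For every symmetric norm and every integer $B\ge2$, the output of Algorithm 2 is $(\alpha,\beta)$-consistent with*
$$\alpha=O(\rho^3B^3),\qquad\beta=O\big(k\,(1+\log_Bn)(1+\log_B(n\Delta))\big).$$
*The hidden constants are absolute. Apart from its calls to $\mathcal A$ and to the norm, the algorithm is deterministic and runs in polynomial time. In particular, for $B=2$, $\rho=O(1)$ and $\Delta=n^{O(1)}$, it is $(O(1),O(k\log^2n))$-consistent.*

*Proof.* The output always consists of at most $k$ points that have arrived, and the running time is clear. We first bound the number of changes and then the cost.

**Reduction to fresh representatives.** Index the epochs by $e$. Every epoch but the last uses $J_e+1$ marks, so $\sum_eJ_e\le M+k$, with $M$ as in Lemma 5.1. Step 5 makes at most $J_e$ changes. Let $\phi_e$ be the number of fresh representatives in epoch $e$. At the start of epoch $e+1$, the number of changes is at most
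$$|R'_{e+1}\setminus R'_e|\le|R_{e+1}\setminus R_e|+|R_e\setminus R'_e|\le\phi_{e+1}+J_e.$$
In the first epoch all representatives are fresh. Hence the total number of changes is at most
$$k+2\sum_eJ_e+\sum_e\phi_e. \tag{3}$$

**Phases.** Group the epochs into phases. If the first epoch of a phase has $\nu=L$, the next phase begins with the first later epoch that has $\nu>BL$. Every value of $\nu$ lies between $\|(1,0,\dots,0)\|$ and $n\Delta$ times this number. So there are at most $1+\log_B(n\Delta)$ phases.

Fix a phase, and let $U$ be the set $V$ of its last epoch. We claim that in every epoch of the phase, $U$ and $V$ have at least $k-8J$ pairs of twins.

Let the epoch start at time $a$ and the phase at time $a_0$. By (1), $L\le\rho\,\mathsf{opt}_{a_0}\le2\rho\nu$. Since costs are nondecreasing in time, $\mathsf{cost}_a(U)\le BL\le2\rho B\nu$. If the claim failed, Lemma 5.4 would give a nonempty $W$ with $|W|\le k-J-1$ and $\mathsf{cost}_a(W)\le4001(2\rho B+1)\nu$. Then $J+1<k$, and (1) would give
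$$\mathsf{cost}_a(W_{J+1})\le2\rho\cdot4001(2\rho B+1)\nu\le\Lambda\nu.$$
This contradicts the choice of $J$.

**Fresh representatives in a phase.** By the claim, at most $8J_e$ fresh representatives of epoch $e$ belong to centers with no twin in $U$. Every other fresh representative belongs to the twin of some $u\in U$, and we call it a *renewal* of $u$.

Consider two consecutive renewals of $u$ in the phase, in epochs starting at times $a<b$. If $u$ has no twin in some epoch between them, charge the second renewal to that epoch. Epoch $e$ receives at most $8J_e$ such charges, at most one from each center of $U$ that has no twin in it.

Otherwise, let $z$ be the local medoid chosen at time $a$. In each intermediate epoch the twin of $u$ reuses a representative. By Lemma 5.6(i) and induction, that representative is $z$. So $z$ is available for reuse at time $b$. It is not reused, so it is not fit for the twin of $u$ at that time. Lemma 5.6(ii) then gives $|Y_b|>B|Y_a|$, with $|Y_a|\ge1$. The ball defining $Y_t$ is fixed throughout the phase, so this case occurs at most $\log_Bn$ times for each $u$.

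Counting also the first renewal of each $u$, and summing over the phases, we get
$$\sum_e\phi_e\le16\sum_eJ_e+k\,(1+\log_Bn)(1+\log_B(n\Delta)).$$
Together with (3) and Lemma 5.1, this proves the bound on $\beta$.

**Approximation.** Consider an epoch starting at time $a$. If $w\in W_J$ is nearest to $x$, then
$$d(x,R')\le d(x,w)+d(w,R)\le2d(x,W_J)+d(x,R).$$
By Lemma 5.5, $\mathsf{cost}_a(R')\le(2\Lambda+3B+1)\nu$.

At any time $b$ in the epoch, the output is $R'$ together with all points marked during $(a,b]$. Also $\nu\le\rho\,\mathsf{opt}_a\le2\rho\,\mathsf{opt}_b$. By Lemma 5.3, the output costs at most
$$\big(12\rho B^2(2\Lambda+3B+1)+20B^2\big)\,\mathsf{opt}_b=O(\rho^3B^3)\,\mathsf{opt}_b.\qquad\square$$

## 6. Optimizing Consistency

Theorems 3.2 and 5.7 together describe how the number of changes falls as the allowed ratio grows.

**Corollary 6.1.** *There is an absolute constant $\alpha_0$ such that the following hold.*

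*(i) Let $\Delta=n^{O(1)}$ and $\alpha_0\le\alpha\le n$. Every symmetric norm admits a deterministic online $\alpha$-approximate algorithm with $O(k\log^2n/\log^2\alpha)$ changes.*

*(ii) Fix $c\in(0,1/3]$. Let $n$ be sufficiently large, $n^c\le k\le n^{1/3}$, $\Delta=n$ and $2\le\alpha\le\sqrt k$. For some $\ell$, every deterministic online $\alpha$-approximate algorithm for $\ell$-CENTRUM makes*
$$\Omega\!\left(\frac{k\log^2n}{\log\alpha\,(\log\alpha+\log\log n)}\right)$$
*changes in the worst case.*

*Proof.* For (i), apply Theorem 5.7 with $\rho=O(1)$ and $B=\lfloor c_0\alpha^{1/3}\rfloor$, for a sufficiently small absolute constant $c_0$. Choose $\alpha_0$ so that $B\ge2$.

For (ii), the parameters of Theorem 3.2 satisfy $h,G\ge1$ and $1+2k^2G\le n$ when $n$ is large. Thus $G=\Omega(\log n/\log\alpha)$ and $h=\Omega(\log n/(\log\alpha+\log\log n))$. □

The two bounds match for $\alpha\ge\log n$, and differ by a factor $O(\log\log n)$ for constant $\alpha$.

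At the other end, the $(1+\epsilon)$ guarantee of Chan et al. (2025) cannot extend to all symmetric norms. Take $k=1$ and the $\ell_\infty$ norm. Let $d(x_{2i-1},x_{2i})=2$ for each $i$, and let all other distances be 1. At each odd time $t\ge3$, the center $x_t$ has cost 1 and every other center has cost 2. Any ratio below 2 therefore requires $\Omega(n)$ changes.

## 7. Conclusions and Future Work

Every symmetric norm admits a deterministic constant-approximate clustering with $O(k\log^2n)$ changes. As a guarantee for all norms and all $k$, this is optimal for deterministic algorithms up to a factor $O(\log\log n)$.

We leave that factor open. Our lower bound uses a particular norm and an adaptive adversary, so it does not exclude better bounds for individual norms, or for randomized algorithms on a fixed stream. We also made no attempt to optimize the approximation constant, which is large. It would be interesting to determine the smallest ratio at which $k\,\mathrm{polylog}\,n$ changes suffice for every symmetric norm.
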